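# Noise Thresholds for Memorized Score-Matching: Benign Overfitting and Reversal in Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The unrestricted minimizer of the empirical denoising score matching loss memorizes its training set. We determine when the causal discovery method SCORE, run on this minimizer, still recovers the topological order of a non-linear additive Gaussian noise model. With $n$ samples, $d\ge4$ variables and a vanishing denoising level $h$, the threshold is $nh^{d+2}\gg(\log n)^{d/2+1}$. For $d=2,3$ it is $nh^{4+d/2}\gg(\log n)^{d/4}$. Both ranges include noise levels at which the order is correct although every statistic used by the algorithm diverges. Past the threshold the errors can be systematic: the score can be consistent while the algorithm declares a root to be a leaf.

## 1 Introduction

SCORE (Rolland et al., 2022) finds a leaf of a causal graph by minimizing the variance of a diagonal entry of the score's Jacobian. Zhu, Locatello and Cevher (2023) study it with a network fitted by denoising score matching, whose width is polynomial in the sample size. With unlimited capacity, however, the minimizer of the empirical denoising loss is the score of a Gaussian mixture centered at the training points. In generative modeling this is known as memorization. We ask: **does a score that has memorized its data still reveal the causal order?**

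**Contributions:**

1. We give a necessary and sufficient condition on the noise level for consistency, in every dimension and including logarithmic factors (Theorem 2). It allows much less noise than consistent estimation of the Jacobian does.
2. We identify the bias that takes over past the threshold (Theorem 1). It can make the algorithm select a root while the score error tends to zero (Theorem 3).
3. When most training points are isolated, this bias changes sign. With equal noise variances the algorithm then selects a non-leaf. At still smaller noise it guesses uniformly (Theorem 4).

For $h=n^{-\beta}$ and $d\ge5$, the limiting behavior is as follows.

| Range of $\beta$ | First node selected as a leaf |
|---|---|
| $(0,\frac1{d+4})$ | a leaf; the statistics converge to their true values |
| $[\frac1{d+4},\frac1{d+2})$ | a leaf; all the statistics diverge |
| $[\frac1{d+2},\frac1d)$ | a root, for standardized models with saturating mechanisms |
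| $(\frac1d,\frac2{d+4})$ | a non-leaf, for equal noise variances and a non-empty graph |
| $(\frac2{d+4},\frac2d)$ | a uniformly random node |

**High-level motivation and background:** The usual route to a guarantee is to estimate the score well and then use a gap between leaves and non-leaves. Zhu et al. (2023) supply the gap through a curvature assumption, and they bound the sampling error of the Jacobian variance. They do not analyze the difference between the fitted Jacobian and the true one. For the memorizing score we compute its effect. The leading term is large, but it is the same for every node and cancels in the comparison. The next terms decide the outcome.

**Notations:** We write $\langle x\rangle=1+|x|$. Indices $i,j,l$ denote nodes, and $a,b,c$ index samples. The model is fixed as $n\to\infty$, and positive constants $c,C$ may depend on it. A random vector has a *symmetric Gaussian limit* if it converges in law to a centered Gaussian whose covariance is positive definite and invariant under permutations of the coordinates.

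## 2 Preliminaries

### 2.1 Score matching

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent with density $p$ and score $s=\nabla\log p$. The empirical denoising loss (Vincent, 2011) of a vector field $g$ is
$$\frac1n\sum_a\mathbb E_{z\sim\mathcal N(0,I)}\,|g(X_a+hz)+z/h|^2 .$$
Minimizing pointwise gives the *memorizing score*
$$\hat s(x)=\nabla\log\sum_a\exp\big(-|x-X_a|^2/2h^2\big).\tag{1}$$
Its explicit score matching error is $J_{\rm ESM}(\hat s)=\frac12\int|\hat s-s|^2p$.

### 2.2 Causal discovery

The data follow $x_i=f_i(\mathrm{PA}_i(x))+\sigma_i\xi_i$ on a directed acyclic graph, where $\sigma_i>0$ and the $\xi_i$ are independent standard Gaussians. Viewing $\xi$ as a function of $x$, we have $p\propto e^{-|\xi|^2/2}$ and
$$s_j=-\frac{\xi_j}{\sigma_j}+\sum_{i:\,j\to i}\partial_jf_i\,\frac{\xi_i}{\sigma_i}.\tag{2}$$
Put $H_j=\partial_js_j$ and $V_j=\operatorname{Var}H_j(X)$.

**Algorithm 1 (SCORE with the memorizing score).** Repeat until no node remains:

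1. Form (1) from the remaining coordinates.
2. Let $\hat V_j$ be the empirical variance of $\partial_j\hat s_j(X_a)$ over $a=1,\dots,n$.
3. Remove a node minimizing $\hat V_j$ and prepend it to the order.

Below, $\hat V_j$ refers to the first round.

## 3 Theoretical results for causal discovery

### 3.1 Assumptions

Throughout, $d\ge2$ and the following hold.

**Assumption 1 (Smoothness).** Each $f_i$ is $C^4$, and it is bounded together with these derivatives.

**Assumption 2 (Curvature; Zhu et al., 2023).** For some $C_m>0$, every edge $j\to i$ satisfies $\mathbb E(\partial_j^2f_i)^2\ge C_m\sigma_i^2$.

**Remark:** As in their Lemma 1, $V_j=0$ for a leaf and $V_j\ge C_m$ otherwise. To see this, let $i$ be the last child of $j$ in a topological order. Given the variables preceding $i$, the function $H_j$ is affine in $\xi_i$ with slope $\partial_j^2f_i/\sigma_i$. In particular $H_j$ is unbounded, so we do not adopt their assumption of a Lipschitz score.

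**Assumption 3 (Noise level).** The deterministic sequence $h=h_n$ satisfies $h\to0$ and $n^2h^d\to\infty$.

**Remark:** The second condition only asks that the expected number of pairs of samples within distance $h$ diverges.

### 3.2 Expansion of the leaf statistics

The effective number of neighbors of $x$ is
$$\lambda(x)=(2\pi)^{d/2}nh^dp(x)=Ne^{-|\xi(x)|^2/2},\qquad N=nh^d\Big/\prod_i\sigma_i .$$
When $N\to\infty$, put $R=\sqrt{2\log N}$ and $\Omega=\{\lambda\ge1\}=\{|\xi|\le R\}$. Define
$$\varepsilon=\frac{(R/2)^d}{\Gamma(d/2+1)N},\qquad F_j=\frac{d+2}{R^2\operatorname{vol}\Omega}\int_\Omega s_j^2\,dx,$$
$$\rho=\frac{\varepsilon R^2}{4(d+2)h^2}\asymp\frac{R^{d+2}}{nh^{d+2}},\qquad \nu=\frac{\sqrt{\varepsilon/n}}{h^4}\asymp\frac{R^{d/2}}{nh^{4+d/2}} .$$
By (2), $F_j=O(1)$.

**Theorem 1.** *Suppose $nh^d\to\infty$. There is a deterministic $A_n=(\frac34+o(1))\varepsilon h^{-4}+o(1)$, independent of $j$, such that*
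$$\hat V_j=A_n+V_j+\rho\,(F_j+o(1))+\nu Z_j+o_P(1),\qquad Z_j=O_P(1).$$
*If $h^2\log n\to0$, then $(Z_j)_j$ has a symmetric Gaussian limit.*

**Proof sketch:** The quantity $1+h^2\partial_j\hat s_j(X_a)$ is a weighted variance of the rescaled neighbors of $X_a$. To first order these form a homogeneous Poisson process, which has no preferred coordinate. The gradient of $p$ breaks this symmetry at order $h^2s_j^2$. The fluctuations come from a degenerate U-statistic.

### 3.3 Sharp threshold for the topological order

**Theorem 2.** *Algorithm 1 returns a topological order with probability tending to one, for every $d$-variable model satisfying Assumptions 1 and 2, if and only if*
$$\frac{nh^{d+2}}{(\log n)^{d/2+1}}\to\infty\quad(d\ge4),\qquad\quad\frac{nh^{4+d/2}}{(\log n)^{d/4}}\to\infty\quad(d=2,3).\tag{3}$$

**Remark:**

**1):** If (3) holds and $nh^{d+4}=O(1)$, then every $\hat V_j$ diverges, including those whose true value is zero. Yet $\hat V_j-\hat V_l\to V_j-V_l$ in probability. Overfitting is thus benign for a rule that compares nodes, although a rule that compares $\hat V_j$ with a fixed cutoff fails.

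**2):** The bias $\rho$ sets the threshold for $d\ge4$, and the fluctuation $\nu$ sets it for $d\le3$.

### 3.4 An accurate score with a wrong order

Call a model *saturating* if every $\partial_jf_i(x)\to0$ as $\min_l|x_l|\to\infty$. Sums and products of $\tanh$ functions of single parents are examples. Call a model *standardized* if every variable has variance one.

**Theorem 3.** *Let $d\ge4$.*

*(i) Suppose the model is saturating, $nh^d\to\infty$ and $nh^{d+2}=o((\log n)^{d/2+1})$. With probability tending to one, the first selected node maximizes $\sigma_j$. In a standardized model it is a root.*

*(ii) The choice $nh^{d+2}=(\log n)^{(d+1)/2}$ lies in this range and gives $\mathbb E J_{\rm ESM}(\hat s)\to0$.*

**Remark:** This holds for every graph and every value of $C_m$. A curvature margin and a vanishing score error therefore do not imply a correct order, even for the exact minimizer of the training loss.

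## 4 Theoretical results for isolated training points

When $nh^d\to0$, most samples have no neighbor at scale $h$, and the statistics are determined by rare close pairs. Put $I_j=\int(\partial_jp)^2$.

**Theorem 4.** *Suppose $nh^d\to0$. There are a deterministic $A_n'$ independent of $j$ and a constant $c_d>0$ such that*
$$\hat V_j=A_n'-c_d\,nh^{d-2}\,(I_j+o(1))+h^{d/2-4}Z_j,$$
*where $(Z_j)_j$ has a symmetric Gaussian limit. Consequently:*

*(i) If $n^2h^{d+4}\to\infty$, the first selected node maximizes $I_j$ with probability tending to one. If the noise variances are equal and the graph has an edge, no maximizer is a leaf.*

*(ii) If $n^2h^{d+4}\to0$, the first selected node is asymptotically uniform.*

**Remark:** Both $F_j$ and $I_j=\int s_j^2p^2$ are weighted second moments of $s_j$, but they enter with opposite signs. Regime (i) exists exactly when $d\ge5$.

## 5 Related Work

**Score matching:** Wibisono et al. (2024) obtain optimal rates for a regularized version of (1). Li et al. (2024) show that the empirical optimum can have a small score error and still be a poor generative model. Theorem 3 is a causal counterpart of their observation. Biroli et al. (2024) locate the onset of memorization in high dimension, and Kim and Lee (2026) use diagonal entries of the Hessian to detect it. These works do not study causal ordering.

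**Causal discovery:** The leaf criterion is due to Rolland et al. (2022). Sanchez et al. (2023) combine it with denoising, and examine overfitting and the noise level experimentally. The closest theoretical work is Zhu et al. (2023). Song et al. (2026) prove consistency of a discrete analogue through consistent estimation of its statistics, which Theorem 2 does not need. Montagna et al. (2023) sort nodes by $\mathbb Es_j^2$, following the study of sorting shortcuts by Reisach et al. (2021). Our expansions show that memorization makes SCORE use weighted versions of that criterion, first forwards and then backwards. We know of no earlier necessary and sufficient condition for consistency of SCORE with a denoising estimator.

**Techniques:** Lemma 1 uses a covering argument from kernel regression (Devroye and Wagner, 1980). The Poisson calculus is standard (Last and Penrose, 2017). Reducing a squared kernel error to a degenerate U-statistic follows Hall (1984).

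## 6 Conclusion and Limitations

A memorizing score recovers the causal order well after its Jacobian has become inaccurate, and it stops doing so exactly at (3). Our results are asymptotic for a fixed model. They concern the unrestricted minimizer, evaluated at the training points with one noise level. They do not cover the regularization imposed by a particular architecture or by early stopping. Past the threshold we describe only the first round, since one wrong leaf already invalidates the order. We report no experiments.

## Appendix introduction

Appendix A sets up the notation and basic estimates. Appendix B collects the lemmas. Appendices C–F prove Theorems 1–4. The proof of Theorem 2 uses Theorem 4, whose proof does not depend on it.

## A Symbols and Notation

Fix a node $j$. Put $w(u)=e^{-|u|^2/2}$, $\zeta(u)=w(u)(1+|u|^2)$ and $\mathbf e=(1,0,0,0)$. For $S=(S_0,\dots,S_3)$ define
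$$\psi(u)=w(u)\,(1,u_j,u_j^2,|u|^2),\qquad\Phi(S)=S_2/S_0-(S_1/S_0)^2 .$$
The function $\Phi$ is homogeneous of degree zero. On $\{S_0\ge1\}$, it and its derivatives are $O(|S|^2)$.

Let $u_{ab}=(X_b-X_a)/h$ and $S(a)=\mathbf e+\sum_{b\ne a}\psi(u_{ab})$. Differentiating (1) gives
$$T_a:=h^2\partial_j\hat s_j(X_a)=\Phi(S(a))-1,\qquad 0\le T_a+1\le M_a:=S_3(a)/S_0(a).$$
A superscript $(b)$ means that $X_b$ has been deleted.

**The local process.** The map $\xi$ is bi-Lipschitz with constant Jacobian determinant, and $x_i=\sigma_i\xi_i+O(1)$. Also $|\nabla^r\log p|\le C\langle x\rangle$ for $1\le r\le4$. Expanding $|\xi(x+v)|^2$ gives $p(x+v)\le p(x)e^{C\langle x\rangle|v|}$. Hence, uniformly in $x$ and $|t|\le1$, the function $q_x(t,u)=p(x+tu/\langle x\rangle)/p(x)$ satisfies
$$|\partial_t^rq_x|\le Ce^{C|u|}\quad(0\le r\le4),\qquad q_x\ge c\ \text{ for }|u|\le1.\tag{4}$$

Fix $x$ and put $\lambda=\lambda(x)$. Let $\mathbb E_t$ refer to a Poisson process of intensity $(2\pi)^{-d/2}\lambda q_x(t,u)\,du$, with $S=\mathbf e+\sum\psi(u)$ and $T=\Phi(S)-1$.

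Call $x$ *regular* if $h\langle x\rangle\le1$. Irregular points have probability $O(e^{-c/h^2})$. For regular $x$ we take $t=h\langle x\rangle$ unless $t$ is being varied. The process is then a sample of Poisson($n$) size, centered at $x$ and rescaled by $h$.

Put $\mu(t)=(2\pi)^{-d/2}\int\psi\,q_x\,du$ and $\tau(t)=\Phi(\mu(t))-1$. By (4), $\mu$ stays in a compact subset of $\{S_0>0\}$, and $\tau$ is bounded in $C^4$. Moreover $\tau$ is even and $\tau(h\langle x\rangle)=h^2\partial_j^2\log(p*\mathcal N(0,h^2I))(x)$. Thus
$$\tau=h^2H_j(x)+O(h^4\langle x\rangle^4).\tag{5}$$
Rosenthal's inequality gives, for every $r\ge1$,
$$\mathbb E|S/\lambda-\mu|^r\le C_r\lambda^{-r/2}\quad(\lambda\ge1),\qquad\mathbb E|S-\mathbf e|^r\le C_r\lambda\quad(\lambda\le1).\tag{6}$$
These bounds hold under $\mathbb E_t$, and also for $S(a)$ given a regular $X_a=x$.

Finally, when $N\to\infty$, polar coordinates in $\xi$ give, for $r\ge0$,
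$$\mathbb E[1_\Omega/\lambda]=2^{d/2}\varepsilon,\qquad\mathbb E[\langle X\rangle^r\min(1,\lambda^{-2})]=O(\varepsilon R^{r-2}).\tag{7}$$

## B Relevant Lemmas

**Lemma 1.** *For any configuration of $m$ points, put $P_{ab}=\zeta(u_{ab})/S_0(a)$. For $r\ge1$, $a\ne b$ and arbitrary $y_a\ge0$,*
$$\sum_aM_a^r\le C_rm,\qquad|T_a-T_a^{(b)}|\le4(1+M_a)P_{ab},$$
$$\sum_b\Big(\sum_aP_{ab}y_a\Big)^2\le C\sum_a(1+M_a)y_a^2 .\tag{8}$$

*Proof.* Tile space by cubes of side $h$. If a cube holds $k$ points, each of them has $S_0\ge ke^{-d/2}$. Summing over cubes gives, for each $b$,
$$\sum_aw(u_{ab})(1+|u_{ab}|^{2r})/S_0(a)\le C_r .$$
Jensen's inequality now gives the first claim. The case $r=1$ gives $\sum_aP_{ab}\le C$. Since $\sum_bP_{ab}=1+M_a$, Cauchy–Schwarz gives (8).

For the second claim let $\pi=w(u_{ab})/S_0(a)\le\frac12$, and let $\bar u$ be the weighted mean after deleting $X_b$. The variance formula for a mixture gives
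$$T_a-T_a^{(b)}=\pi\big[(1-\pi)(u_{ab}-\bar u)_j^2-(T_a^{(b)}+1)\big].$$
The bracket is at most $2|u_{ab}|^2+2M_a^{(b)}$ in absolute value, and $M_a^{(b)}\le2M_a$. ∎

By the first claim and Cauchy–Schwarz, irregular points contribute $O(e^{-c/h^2})$ to every averaged moment of $T_a$ or $M_a$. This holds for fixed and Poisson sample sizes, and it is absorbed in the error terms below.

Put
$$\omega_j(u)=\Phi(\mathbf e+\psi(u))=u_j^2\,w(u)/(1+w(u))^2.$$
Since $\Phi(\mathbf e)=0$, bounding a mixed second difference gives, for $S_0\ge1$,
$$\big|\Phi(S+\psi(u))^2-\Phi(S)^2-\omega_j(u)^2\big|\le C\zeta(u)\big(|S-\mathbf e|+|S-\mathbf e|^5\big).\tag{9}$$

**Lemma 2.** *Let $m_k(t)=\mathbb E_tT^k$ for $k=1,2$, and let*
$$m_*(t)=\mathbb E_t\Phi(S)^2-(2\pi)^{-d/2}\lambda\int\omega_j^2\,q_x\,du .$$
*Their values at $t=0$ do not depend on $j$. Uniformly in $x$ and $|t|\le1$:*

*(i) If $\lambda\le1$, then $m_k(0)=(-1)^k+O(\lambda)$, $m_k(t)=m_k(0)+O(\lambda t^2)$ and $m_*(t)=m_*(0)+O(\lambda^2t^2)$.*

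*(ii) If $\lambda\ge1$, then $m_1(0)=O(1/\lambda)$ and $m_2(0)=\frac34\,2^{-d/2}/\lambda+O(\lambda^{-2})$. With $\theta=s(x)/\langle x\rangle$,*
$$m_1(t)=m_1(0)+\tau+O(t^2/\lambda),$$
$$m_2(t)=m_2(0)+\tau^2+\frac{2^{-d/2}t^2}{\lambda}\Big(\frac{\theta_j^2}4-\frac{9|\theta|^2}{16}\Big)+O\Big(\frac{t^2}{\lambda\langle x\rangle}+\frac{t^4}\lambda+\frac{t^2}{\lambda^2}\Big).$$

*Proof.* At $t=0$ the process is invariant under permutations of coordinates. The reflection $u\mapsto-u$ shows that all three functions are even in $t$.

For $G=(\Phi-1)^k$ or $G=\Phi^2$,
$$\frac d{dt}\mathbb E_tG(S)=(2\pi)^{-d/2}\lambda\int\mathbb E_t[G(S+\psi(u))-G(S)]\,\partial_tq_x\,du .$$
For a process restricted to a ball, this follows by differentiating the series that defines the expectation. On iterating, a derivative of order $r\le4$ is a sum of terms with $1\le l\le r$ differences. Each term has a factor $\lambda^l$ and an integrand bounded by
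$$C\,\mathbb E_t|S|^4\prod_{i\le l}\zeta(u^{i})e^{C|u^{i}|}.$$
Dominated convergence removes the restriction to a ball. By (6), these derivatives are $O(\lambda)$ for $\lambda\le1$ and $O(\lambda^8)$ for $\lambda\ge1$.

Let $\lambda\le1$. In $m_*''$, the term with two differences is $O(\lambda^2)$. The term with one difference cancels the subtracted integral up to $O(\lambda^2)$, by (9) and (6). Evenness and (6) now give (i).

Let $\lambda\ge1$ and $G=(\Phi-1)^k$. Expand $G(S)=G(S/\lambda)$ around $\mu$ to degree 23. By (6), the expected remainder is $O(\lambda^{-12})$. Here the event that $S/\lambda$ is far from $\mu$ is negligible, because $|G(S)|\le C|S|^4$ and its probability decays faster than every power of $\lambda$.

The cumulant of order $l$ of $(S-\mathbf e)/\lambda$ is $\lambda^{1-l}(2\pi)^{-d/2}\int\psi^{\otimes l}q_x$. The expected Taylor polynomial is therefore a polynomial in $1/\lambda$ whose coefficients are bounded in $C^4[-1,1]$. So the expected remainder has $C^4$ norm $O(\lambda^8)$. The interpolation inequality $\|g\|_{C^2}^2\le C\|g\|_{C^0}\|g\|_{C^4}$ gives
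$$\|m_k-\tau^k-B_k/\lambda\|_{C^2}\le C\lambda^{-2},\tag{10}$$
where
$$B_k=\nabla G(\mu)\cdot\mathbf e+\tfrac12(2\pi)^{-d/2}\int\psi^\top\nabla^2G(\mu)\,\psi\;q_x\,du$$
is even and bounded in $C^4$.

To compute $B_2$, first replace $q_x$ by $e^{t\theta\cdot u}$. Then $\tau\equiv0$ and
$$\nabla\Phi(\mu)\cdot\psi(u)=e^{-t^2|\theta|^2/2}\,w(u)\,[(u_j-t\theta_j)^2-1].$$
A Gaussian integral gives, for this replacement,
$$B_2=(2\pi)^{-d/2}\int(\nabla\Phi(\mu)\cdot\psi)^2e^{t\theta\cdot u}du=2^{-d/2}e^{-3t^2|\theta|^2/4}\Big(\frac34+\frac{t^2\theta_j^2}4+\frac{t^4\theta_j^4}{16}\Big).$$
At $t=0$, the replacement preserves $q_x$ and $\partial_tq_x$. It changes $\partial_t^2q_x$ by $u^\top\nabla^2\log p(x)\,u/\langle x\rangle^2=O(|u|^2/\langle x\rangle)$. It therefore preserves $B_2(0)$ and changes $B_2''(0)$ by $O(1/\langle x\rangle)$. Together with (10) and evenness, this proves (ii). ∎

**Lemma 3.** *Let $\mathcal F_m$ be a symmetric statistic of $m$ samples with $\mathbb E|\mathcal F_m|\le Cm^2$, and put $\Delta_m=\mathcal F_m-\mathcal F_{m-1}$. Then $\operatorname{Var}\mathcal F_n\le n\,\mathbb E\Delta_n^2$ and*
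$$|\mathbb E\mathcal F_n-\mathbb E\mathcal F_{\mathrm{Poi}(n)}|\le\sqrt n\max_{n/2\le m\le2n}|\mathbb E\Delta_m|+Ce^{-cn}.$$

*Proof.* The first claim is the Efron–Stein inequality. For the second, telescope and use $\mathbb E|\mathrm{Poi}(n)-n|\le\sqrt n$ together with the Poisson tail bound. ∎

For $\mathcal F=\sum_aT_a$, Lemma 1 gives $\mathbb E\Delta_m^2\le C\,\mathbb E(1+M_1)^3\le C$. Hence
$$\tfrac1n\textstyle\sum_aT_a=\tfrac1n\mathbb E\mathcal F_{\mathrm{Poi}(n)}+O_P(n^{-1/2}).\tag{11}$$

**Lemma 4** (Jammalamadaka and Janson, 1986). *Let $K_n$ be bounded symmetric kernels, and let $U_n=\sum_{a\ne b}K_n(X_a,X_b)$ have variance $v_n^2$. If $\sup|K_n|=o(v_n)$ and $\sup_y\mathbb E|K_n(y,X)|=o(v_n/n)$, then $(U_n-\mathbb EU_n)/v_n$ converges in law to $\mathcal N(0,1)$.*

## C Proof of the expansion (Theorem 1)

**Means.** Let $E_k=\frac1n\mathbb E\sum_aT_a^k$ for a sample of Poisson($n$) size. By Mecke's formula, $E_k$ is the integral of $m_k(h\langle x\rangle)$ against $p$, up to the contribution of irregular points.

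Apply Lemma 2, noting that $t\theta=hs(x)$. By (7), its error terms for $m_2$, on and off $\Omega$, integrate to
$$O(h^2R\varepsilon+h^4R^4\varepsilon)=o(h^4\rho+h^4).$$
Since $p/\lambda$ is constant,
$$\mathbb E\Big[1_\Omega\frac{2^{-d/2}h^2s_j^2}{4\lambda}\Big]=h^4\rho F_j .$$
Using (5), we obtain
$$E_2=\kappa_2+h^4\,\mathbb EH_j^2+h^4\rho F_j+o(h^4+h^4\rho),\qquad E_1=\kappa_1+h^2\,\mathbb EH_j+O(h^4+h^4\rho).$$
Here $\kappa_1$ and $\kappa_2$ do not depend on $j$. They satisfy $\kappa_1=O(\varepsilon)$ and
$$\kappa_2=\tfrac34\varepsilon+O(\varepsilon R^{-2}+h^2R^2\varepsilon)=\tfrac34\varepsilon+o(\varepsilon+h^4),$$
where we used $h^2R^2\le R^{-2}+h^4R^6$. Also $h^4\rho\to0$ and $h^2\kappa_1=o(h^4\rho)$. With $A_n=h^{-4}(\kappa_2-\kappa_1^2)$, it follows that
$$h^{-4}(E_2-E_1^2)=A_n+V_j+\rho F_j+o(1+\rho).\tag{12}$$

**Reduction to a U-statistic.** Let $\Omega'$ be the set of regular points of $\Omega$. Define
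$$L_x(y)=\frac{1_{\Omega'}(x)}{\lambda(x)}\,\nabla\Phi(\mu)\cdot\psi\Big(\frac{y-x}h\Big),\qquad K(y,z)=(n-2)\,\mathbb E[L_X(y)L_X(z)].$$
Homogeneity gives $\nabla\Phi(\mu)\cdot\mu=0$, so $\mathbb EL_x(X)=0$. By (4),
$$\mathbb E|L_x(X)|\le C/n,\qquad\mathbb EL_x(X)^2\le C/(n\lambda(x)).\tag{13}$$
Put $\Lambda_{ab}=\sum_{c\ne a,b}L_{X_a}(X_c)$. We claim that
$$\big|T_a^2-(T_a^{(b)})^2-2\Lambda_{ab}L_{X_a}(X_b)\big|\le CP_{ab}\,y_a,\qquad\mathbb E[(1+M_a)y_a^2]=O(\varepsilon R^{-2}+h^4).\tag{14}$$
For $X_a\in\Omega'$ let $\delta_a=|S(a)/\lambda-\mu|+1/\lambda$, and fix a small $c_0>0$. There are three cases.

- If $X_a\in\Omega'$ and $\delta_a\le c_0$, then $S_0(a)\asymp\lambda$ and $\Lambda_{ab}=O(\delta_a)$. Take $y_a=|\tau|+\delta_a^2+1/\lambda$. Taylor's formula gives $T_a-T_a^{(b)}=L_{X_a}(X_b)+O(P_{ab}\delta_a)$ and $T_a+T_a^{(b)}=2\Lambda_{ab}+O(y_a)$. Multiply these two expansions.
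- If $X_a\in\Omega'$ and $\delta_a>c_0$, then $y_a=|S(a)|^2$ works by Lemma 1.
- If $X_a\notin\Omega'$, then $L_{X_a}=0$, and $y_a=(1+M_a)^2$ works by Lemma 1.

By (5) and (6), for regular $X_a$ the conditional mean of $(1+M_a)y_a^2$ is at most $C(\min(1,\lambda^{-2})+h^4\langle X_a\rangle^4)$. So (7) proves (14). The same estimates give $\mathbb ET_b^4=O(\varepsilon R^{-2}+h^4)$.

Given $X_b$, the difference
$$\sum_{a\ne b}\Lambda_{ab}L_{X_a}(X_b)-\sum_{c\ne b}K(X_b,X_c)$$
is a sum over ordered pairs $(a,c)$ of a kernel centered in each argument. By (13), its second moment is at most $C\,\mathbb E[1_\Omega\lambda^{-2}]=O(\varepsilon R^{-2})$.

Take $\mathcal F=\sum_aT_a^2$. Combining these bounds with (8) and exchangeability gives
$$\mathbb E\Big(\Delta_n-2\sum_{c<n}K(X_n,X_c)\Big)^2=O(\varepsilon R^{-2}+h^4).$$
The subtracted sum is centered, so $(\mathbb E\Delta_n)^2$ obeys the same bound. The argument applies to every sample size in $[n/2,2n]$, which changes $\varepsilon$ and $R$ by bounded factors.

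Put $Q_j=\sum_{b\ne c}K(X_b,X_c)$. Apply Lemma 3 to the variance of $\mathcal F-Q_j$ and to the mean of $\mathcal F$. This gives
$$\tfrac1n\textstyle\sum_aT_a^2=E_2+Q_j/n+o_P(\sqrt{\varepsilon/n})+O_P(h^2/\sqrt n).\tag{15}$$
We have $E_1=O(\varepsilon+h^2)$ and $n\varepsilon\to\infty$. So by (11), $(\frac1n\sum_aT_a)^2$ equals $E_1^2$ up to errors of the same two orders. Finally,
$$h^{-2}n^{-1/2}\le C\sqrt{\nu h^{d/2}}=o(1+\nu).$$
Thus (12) and (15) give the expansion, with $Z_j=Q_j/\sqrt{n\varepsilon}+o_P(1)$.

**The limit law.** We restore the node index as a superscript on $L$. For $x$ and $x'=x+hv$ in $\Omega'$, put
$$k(x,v)=\lambda(x)\lambda(x')\int L^j_x(x+hu)\,L^l_{x'}(x+hu)\,q_x(t,u)\,du .$$
Then $|k|\le Ce^{-|v|^2/5}$ and $\lambda(x)/\lambda(x')\le e^{C|v|}$. Since $K$ is centered in each argument,
$$\operatorname{Cov}(Q_j,Q_l)=\frac{2+o(1)}{(2\pi)^{2d}h^d}\iint_{x,x'\in\Omega'}\frac{\lambda(x)}{\lambda(x')}\,k(x,v)^2\,dv\,dx .$$
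The quantity $h^{-d}\operatorname{vol}\Omega$ is a constant multiple of $n\varepsilon$, so $Z_j=O_P(1)$.

Now suppose $h^2\log n\to0$. Then eventually $\Omega'=\Omega$, and $t\to0$ uniformly on $\Omega$. For fixed $v$ we get $\lambda(x)/\lambda(x')\to1$ and $k\to(\partial_j^2w*\partial_l^2w)(v)$ uniformly. The fraction of $x\in\Omega$ with $x'\notin\Omega$ tends to zero.

By dominated convergence and Plancherel's identity, $\operatorname{Cov}(Q_j,Q_l)/(n\varepsilon)$ converges to a fixed positive multiple of $\int v_j^4v_l^4e^{-2|v|^2}dv$. This matrix is positive definite and permutation invariant.

Also $n\,\mathbb E|L_X(y)|\le C$ for every $y$. With (13), this gives $|K|\le C$ and $\mathbb E|K(y,X)|\le C/n$. Lemma 4 therefore applies to every non-zero linear combination of the $Q_j$. ∎

## D Proof of the threshold (Theorem 2)

We first record three facts for $N\to\infty$.

**(a)** We have $\rho/\nu\asymp h^{2-d/2}R^{d/2+2}$. So $\nu=o(\rho)$ if $d\ge4$. If $d\le3$ and $h\le n^{-c}$, then $\rho=o(\nu)$.

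**(b)** Suppose the ratio in (3) is bounded, so that $h\le n^{-c}$ for some $c>0$. Let $\eta=\rho$ for $d\ge4$ and $\eta=\nu$ for $d\le3$. If $N\le n^c$, then $\eta\gtrsim1/(Nh^2)\ge n^c$. Otherwise $R^2\asymp\log n$, and $\eta$ is comparable to the reciprocal of the ratio. Hence $\liminf\eta>0$, and $\eta\to\infty$ if the ratio tends to zero.

**(c)** In a saturating model, $F_j\to\sigma_j^{-2}$. To see this, write $\xi=RU$ with $U$ uniform on the unit ball. Almost surely $\min_l|x_l|\to\infty$, so by (2), $s_j/R\to-U_j/\sigma_j$ boundedly. Finally, $\mathbb EU_j^2=1/(d+2)$.

**Sufficiency.** Deleting leaves gives a model that again satisfies Assumptions 1 and 2. Consider any such submodel, of dimension $2\le d'\le d$. Under (3), its parameters satisfy $N\to\infty$ and
$$\rho\lesssim\frac{(\log n)^{d'/2+1}}{nh^{d'+2}}\to0,\qquad\nu\lesssim\frac{(\log n)^{d'/4}}{nh^{4+d'/2}}\to0 .$$
Theorem 1 gives $\hat V_j-\hat V_l\to V_j-V_l$ in probability, so a leaf is selected with probability tending to one. A union bound over the finitely many submodels proves sufficiency.

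**Necessity.** Suppose (3) fails. Pass to a subsequence on which its ratio is bounded and $nh^d$ converges in $[0,\infty]$. Let $\mathcal M(\delta,\sigma)$ be the model whose only edge is $1\to2$, with $f_2=\delta\tanh x_1$, $\sigma_1=\sigma$, and all other $\sigma_i=1$. For $\delta>0$ it is saturating and satisfies Assumptions 1 and 2. Selecting node 1 first is an error.

*Case $nh^d\to\infty$, $d\ge4$.* Take $\sigma=2$, so that $F_1\to\frac14$ and $F_j\to1$ for $j>1$. The sequence $\rho$ does not depend on $\delta$, while $V_1=O(\delta^2)$ as $\delta\to0$. By (b), we can fix $\delta$ with $V_1<\frac12\liminf\rho$. By (a) and Theorem 1, node 1 is selected with probability tending to one. If $\rho\to\infty$, any $\delta$ works.

*Case $nh^d\to\infty$, $d\le3$.* Take $\mathcal M(1,2)$. By (a) and (b), $(\hat V_j-A_n)/\nu=Z_j+V_j/\nu+o_P(1)$, with $V_j/\nu$ bounded. The limit of $Z$ has full support. Hence the probability of selecting node 1 stays bounded away from zero.

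*Case $nh^d\to0$.* Take $\mathcal M(1,1)$. Node 1 is the unique maximizer of $I_j$, by (16) below. By Theorem 4, it is selected with probability at least $1/d-o(1)$.

*Case $nh^d\to\ell\in(0,\infty)$.* Running the algorithm at level $h$ on $X/\gamma$ gives the same order as running it at level $\gamma h$ on $X$. Consistency for all models would therefore imply consistency on $\mathcal M(1,2)$ at level $\gamma h$, for every fixed $\gamma$. By diagonalization, this would also hold for some $\gamma_n\to\infty$ with $\gamma_n\le\log n$. At level $\gamma_nh$ we have $N\to\infty$, and the ratio in (3) tends to zero. This contradicts the first two cases. ∎

## E Proof that an accurate score can give a wrong order (Theorem 3)

**(i)** Facts (a)–(c) and Theorem 1 give $(\hat V_j-A_n)/\rho\to\sigma_j^{-2}$ in probability. In a standardized model, $\sigma_j^2=1-\operatorname{Var}f_j$. This equals one for roots and is smaller for all other nodes.

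**(ii)** Here $\varepsilon/h^2\asymp(\log n)^{-1/2}$. Draw $x\sim p$ independently of the sample. Put $u_b=(X_b-x)/h$ and $D=\min_b|u_b|$. Let $\mathcal E$ be the event that $x$ is regular and $D\le1/(h\langle x\rangle)$.

The vector $h\hat s(x)$ is the $w$-weighted mean of the $u_b$. Splitting at $|u_b|=2D$ gives
$$|h\hat s(x)|\le2D+\sum_b|u_b|e^{-3|u_b|^2/8}.$$
By (4), $\mathbb P(D>y\mid x)\le e^{-c\lambda y^d}$ for $y\le1/(h\langle x\rangle)$. Hence
$$\mathbb E\big[|h\hat s|^41_{\mathcal E}\mid x\big]\le C(\lambda^{-4/d}+\lambda^4).$$

For $\lambda\ge1$, apply (6) to the numerator and denominator of each coordinate of $h\hat s$. Their means have ratio $\mu_1/\mu_0=hs_j+O(t^2)$. On the event of a large deviation, use the fourth moment bound above. For $\lambda<1$, use that bound directly. We obtain
$$\mathbb E\big[|h\hat s-hs|^21_{\mathcal E}\mid x\big]\le C\begin{cases}\lambda^{-1}+h^4\langle x\rangle^4,&\lambda\ge1,\\ \lambda^{-2/d},&\lambda<1.\end{cases}$$
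Since $d>2$, polar integration gives $\mathbb E[\lambda^{-2/d}1_{\lambda<1}]=O(\varepsilon)$. So $\mathcal E$ contributes $O(\varepsilon/h^2+h^2)=o(1)$ to $\mathbb EJ_{\rm ESM}$.

The complement has probability at most
$$Ce^{-c/h^2}+\mathbb E\exp\big(-cnp(X)\langle X\rangle^{-d}\big)\le n^{-1+o(1)}.$$
Always $|\hat s(x)-s(x)|\le Ch^{-2}(\langle x\rangle+\max_b|X_b|)$, and every $L^r$ norm of this bound is $O(h^{-2}\sqrt{\log n})$. By Hölder's inequality, the complement contributes at most $h^{-4}n^{-1+o(1)}$. This tends to zero because $h^{-4}\le n^{2/3}$. ∎

## F Proof for isolated training points (Theorem 4)

Put $W_a=T_a+1$, so that $h^4\hat V_j$ is the empirical variance of the $W_a$. Decompose
$$\sum_aW_a^2=U_j+\mathcal D,\qquad U_j=\sum_{a\ne b}\omega_j(u_{ab})^2 .$$

**The remainder.** Let $Y_{ab}=\sum_{c\ne a,b}(\zeta(u_{ac})+\zeta(u_{bc}))$. Since $p$ is bounded and $N\to0$, we have $\mathbb E[Y_{ab}^r\mid X_a,X_b]\le C_rN$ for $r\ge1$.

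Apply (9) to the term of each $a\ne b$. Apply it also to the term of $b$ itself, adding its neighbors one at a time. This gives
$$|\mathcal D-\mathcal D^{(b)}|\le C\sum_{a\ne b}\zeta(u_{ab})(Y_{ab}+Y_{ab}^5).$$
For every $a\neq b$ we have $\sum_{c\ne b}\zeta(u_{cb})\le C+Y_{ab}$. So Cauchy–Schwarz gives
$$\mathbb E(\mathcal D-\mathcal D^{(b)})^2\le C\sum_{a\ne b}\mathbb E\big[\zeta(u_{ab})(1+Y_{ab})(Y_{ab}+Y_{ab}^5)^2\big]\le CN^2 .$$
Now use Lemma 3, Mecke's formula, Lemma 2(i) and (11). They give
$$\mathcal D/n=\kappa_2'+O(N^2h^2)+O_P(N/\sqrt n),\qquad\tfrac1n\textstyle\sum_aW_a=\kappa_1'+O(Nh^2)+O_P(n^{-1/2}),$$
where $\kappa_1'=O(N)$ and $\kappa_2'$ do not depend on $j$. Both $N/\sqrt n$ and $1/n$ are $o(h^{d/2})$, the latter by Assumption 3. Therefore
$$h^4\hat V_j=\kappa_2'-(\kappa_1')^2+U_j/n+o(Nh^2)+o_P(h^{d/2}).$$

**The mean of the pair term.** Taylor expansion of $v\mapsto\int p(x)p(x+v)\,dx$ gives
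$$\frac{\mathbb EU_j}n=(n-1)h^d\int\omega_j(u)^2\Big[\int p^2-\frac{h^2}2\int(u\cdot\nabla p)^2+O(h^4|u|^4)\Big]du .$$
The function $\omega_j^2$ is $u_j^4$ times a radial function. So the mixed second moments vanish, and $\int\omega_j^2u_j^2=5\int\omega_j^2u_l^2$ for $l\ne j$. Up to terms independent of $j$, the mean is thus
$$-c_d\,nh^{d+2}(I_j+o(1)),\qquad c_d=\frac25\int u_1^2\,\omega_1(u)^2\,du>0 .$$

**Its fluctuations.** Separating coinciding pairs from pairs that share one point gives
$$\operatorname{Cov}(U_j,U_l)=2n^2h^d\Big(\int p^2\int\omega_j^2\omega_l^2+o(1)\Big)+O(n^3h^{2d}).$$
The last term is negligible because $nh^d\to0$. The matrix $\int\omega_j^2\omega_l^2$ is positive definite and permutation invariant. The kernels are bounded, their conditional means are $O(h^d)$, and $nh^{d/2}\to\infty$. By Lemma 4, the vector with entries $(U_j-\mathbb EU_j)/(nh^{d/2})$ has a symmetric Gaussian limit. This proves the expansion.

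**Putting things together.** The ratio of the bias scale to the fluctuation scale is $nh^{d/2+2}$. If it diverges, a maximizer of $I_j$ is selected. If it vanishes, the selected node converges in law to the argmin of a symmetric Gaussian vector, which is uniform.

It remains to identify the maximizers. Let $\tilde{\mathbb E}$ denote expectation under the density proportional to $p^2$. Under this density $\xi\sim\mathcal N(0,I/2)$. Each term of (2) is centered given the earlier variables, so the terms are orthogonal and
$$I_j=\frac12\Big(\int p^2\Big)\Big(\sigma_j^{-2}+\sum_{i:\,j\to i}\sigma_i^{-2}\,\tilde{\mathbb E}(\partial_jf_i)^2\Big).\tag{16}$$
Every summand is positive by Assumption 2. With equal noise variances, every non-leaf therefore has a larger $I_j$ than every leaf. ∎
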